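# Flat Likelihoods for the Three-Parameter Weibull Distribution under Heavy Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-parameter Weibull likelihood can be maximized by projecting it on the location parameter. We ask whether the resulting univariate function, the profile, can be constant. For simple type I right censoring, and every failure probability below an absolute constant $p_0>0$, we construct a non-Weibull lifetime distribution whose expected log-likelihood has an exactly constant profile. For data drawn from it, the maximum likelihood estimators of the location almost surely accumulate at every admissible value. We then consider $R$ failures among $N$ units. If $R\le p_0N$, some samples have at least $\lfloor cR\rfloor$ global maximizers, where $c>0$ is absolute. This order is exact: whenever $R/N$ is bounded away from 1, the likelihood equations have $O(R)$ solutions. The constant $p_0$ is not computed, and complete samples are not covered.

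**Key words:** Global optimization, maximum likelihood estimation, Weibull distribution, censoring, Lambert function.

## 1. Introduction

Life tests are often stopped when only a small fraction of the units have failed, and a Weibull distribution is then fitted to the censored sample. Gourdin, Hansen and Jaumard [6] treat the three-parameter fit as a global optimization problem. They eliminate the scale and shape parameters and apply branch-and-bound to the remaining function $L^{**}$ of the location, which we call the profile. They attribute their slowest runs to a flat optimum, assume a single global optimum in their stopping rule for the parameters, and report that their censored test samples behave much like the complete ones. This suggests a question: how flat can the profile be? In particular, is there a lifetime distribution for which all locations are exactly equally good?

Earlier work points towards few optima. Rockette, Antle and Klimko [10] conjectured that the likelihood equations of a complete sample have at most two solutions, and Tzavelas [12] gives a rule for the parity of the number of solutions. For correctly specified models, Smith [11] develops the asymptotic theory. Zhang and Shaby [14] prove that the global maximizer in the closely related generalized extreme value family is eventually unique, in the regular range of shapes. Under misspecification, the usual convergence theorem (White [13]) assumes that the expected log-likelihood has a unique maximizer. That ties can prevent convergence is known from Berk [1]. A whole curve of maximizers occurs for the Cauchy distribution when the sample is split equally between two points (Copas [3]). We know of no earlier study of constant Weibull profiles, nor of the order of the number of optima for censored samples.

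We show that the answer is positive when censoring is heavy. There is an absolute constant $p_0>0$ such that, for each failure probability $p\le p_0$, some lifetime distribution has an exactly constant profile. It is not itself a Weibull distribution. If the data are drawn from it, the estimated locations are almost surely dense in the whole admissible interval. In fact every sufficiently small perturbation of a constant, in a suitable class of analytic functions, is also a profile. From this we obtain, for $R\le p_0N$, samples of $N$ units with $R$ failures and a number of global maximizers proportional to $R$. We prove a matching upper bound on the number of stationary points when $R/N$ is bounded away from 1.

Two ingredients are borrowed. The starting point is an integral representation of the Lambert function, given by Kalugin, Jeffrey and Corless [8]. To pass from distributions to samples we use equal-weight quadrature. Obtaining such quadratures topologically follows Bondarenko, Radchenko and Viazovska [2], Kane [9], and Gilboa and Peled [5]; we prove the variant that we need.

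Section 2 states the problem and Section 3 collects analytic properties of the likelihood. Flat profiles are constructed in Section 4. The number of optimal solutions is studied in Section 5.

## 2. Problem Statement

We write the Weibull distribution function as $1-\exp(-(x-u)^w/v)$. A test of $N$ units is stopped at time $X_0$. It yields $R$ failure times $x_1,\dots,x_R\in\,]0,X_0]$, not all equal to $X_0$, with $1\le R<N$. The log-likelihood is

$$L=R\ln\frac wv+(w-1)\sum_{j=1}^R\ln(x_j-u)-\frac1v\Big(\sum_{j=1}^R(x_j-u)^w+(N-R)(X_0-u)^w\Big).\tag{1}$$

As in [6], it is maximized subject to $0\le u\le\min_jx_j$, $v>0$ and $w\ge1$, the second term being zero when $w=1$. The profile $L^{**}(u)$ is the maximum over $v$ and $w$.

Let $p=R/N$ and let $\mu$ be the empirical distribution of the numbers $y_j=X_0-x_j$. Then $L/N$ equals

$$p\ln\frac wv+p(w-1)\int\ln(X_0-y-u)\,d\mu-\frac1v\Big(p\int(X_0-y-u)^w\,d\mu+(1-p)(X_0-u)^w\Big).\tag{2}$$

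Expression (2) is also the expected log-likelihood of one unit with random lifetime $X$, if $p=\Pr(X\le X_0)$ and $\mu$ is the law of $X_0-X$ given $X\le X_0$. We treat both cases together. Set

$$\varepsilon=\frac p{1-p},\qquad s=\frac1{X_0-u},\qquad a(s)=-\int\ln(1-sy)\,d\mu,$$

$$m(s,w)=\int(1-sy)^w\,d\mu,\qquad k(s,w)=\ln\big(1+\varepsilon m(s,w)\big).$$

The maximum of (2) over $v$ is $p(\ell_\mu(s,w)+\ln\varepsilon-1)$, where

$$\ell_\mu(s,w)=\ln(ws)-k(s,w)-(w-1)a(s).\tag{3}$$

It therefore suffices to study $\ell_\mu(s)=\max_{w\ge1}\ell_\mu(s,w)$, which we also call the profile. The admissible range is $1/X_0\le s\le1/\bar y$, where $\bar y>0$ is the largest point of the support of $\mu$.

The subscripts $w$, $\eta$, $\tau$, $z_j$ denote partial derivatives, and $D=s\,\partial/\partial s$ is taken at fixed $w$. The letters $c$ and $C$ denote positive constants, which may change from line to line and are absolute unless otherwise stated. We write $f\asymp g$ for $cg\le f\le Cg$.

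## 3. Properties

We begin with two elementary facts about (3).

PROPOSITION 1. *Let $0<s<1/\bar y$.*

*(i) $\partial^2\ell_\mu/\partial w^2\le-1/w^2$. The function $\ell_\mu(s,\cdot)$ has a unique maximizer $w(s)$ on $]0,+\infty[$, and $a(s)/(1+\varepsilon)\le1/w(s)\le a(s)$.*

*(ii) $D\ell_\mu=1-Dk-(w-1)sa'(s)$. Moreover $Dk\le0$, and $Dk\ge-\varepsilon$ if $w\ge1$.*

*Proof.* With $z=-\ln(1-sy)\ge0$ we have $m=\int e^{-wz}d\mu$. Hence $k$ is convex in $w$, and $0\le-wk_w\le\varepsilon$. The derivative $1/w-a-k_w$ of (3) thus lies between $1/w-a$ and $(1+\varepsilon)/w-a$, which gives (i). For (ii), note that $-Dm=\int wsy(1-sy)^{w-1}d\mu$, and that $wx(1-x)^{w-1}\le1$ for $x\in[0,1]$ and $w\ge1$. □

In particular the profile cannot increase quickly:

$$\ell_\mu(s')\le\ell_\mu(s)+(1+\varepsilon)\ln(s'/s)\qquad(0<s\le s'\le1/\bar y).\tag{4}$$

Consider next the limiting case $\varepsilon=0$ of (3). Let $S(\zeta)=\zeta e^{-\zeta}$ and $T(s)=-W(-s)$, where $W$ is the principal branch of the Lambert function. For $0<\varphi<\pi$ put

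$$\zeta(\varphi)=\varphi\cot\varphi+i\varphi,\qquad y(\varphi)=\frac{\sin\varphi}{\varphi}\,e^{\varphi\cot\varphi}.\tag{5}$$

The following facts are standard [4]. The function $T$ is holomorphic on $\mathbb C\setminus[1/e,+\infty[$, satisfies $S(T(s))=s$, and takes its values in the half-plane $\Pi=\{\operatorname{Re}\zeta<1\}$. It is $O(\ln|s|)$ at infinity. The function $y(\varphi)$ decreases from $e$ to 0, and the limit of $T$ from above at $1/y(\varphi)$ is $\zeta(\varphi)$.

Let $\mu_L$ be the law of $y(\varphi)$ when $\varphi$ is uniform on $]0,\pi[$. By [8, Theorem 6.2], $T(s)=-\int\ln(1-sy)\,d\mu_L$. So $\mu_L$ has mean 1 and, for $\varepsilon=0$ and $0<s\le1/e$,

$$\ell_{\mu_L}(s)=\ln\big(s/T(s)\big)-1+T(s)=-1.$$

Our aim is to preserve this constancy when $\varepsilon>0$. We seek $a$ in the form $A\circ T$, with $A$ holomorphic on the whole of $\Pi$ and not only on the range of $T$. The reason is that the optimal shape is close to $1/\zeta$, whose real part is positive on the boundary of $\Pi$. This makes the singular integrals below converge.

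Let $\mathcal H$ be the Banach space of holomorphic functions $h$ on $\Pi$ with $h(0)=0$ and finite norm $\|h\|=\max(\sup|h|,\sup|h'|)$. Fix $h$ with $\|h\|\le1$ and put $A(\zeta)=\zeta+h(\zeta)$. Define

$$q=re^{(1-r)\zeta}=\frac{S(r\zeta)}{S(\zeta)},\qquad E(r,\zeta)=\frac{r-e^{(r-1)\zeta}}{r-1},\qquad\text{so that}\quad1-\frac1q=\Big(1-\frac1r\Big)E.$$

For $0\le r\le1$ and $\operatorname{Re}\zeta\le1$ we have $|q|\le re^{1-r}\le e^{-(1-r)^2/2}$, hence

$$|1-q|\ge c(1-r)^2.\tag{6}$$

The function $E$ is entire, with $E(0,\zeta)=e^{-\zeta}$ and $E(1,\zeta)=1-\zeta$. By (6), its only zero on $[0,1]\times\overline\Pi$ is $(1,1)$. Choose the branch of $\ln E$ which vanishes for $\zeta=0$, and set

$$m_h(\zeta,w)=1+\frac{\zeta}{2\pi i}\oint\Big(1-\frac1r\Big)^wE(r,\zeta)^wA'(r\zeta)\,dr.\tag{7}$$

The integral is over a positively oriented loop close to $[0,1]$, and the first power is the principal one. The function $m_h$ is holomorphic on $\Pi\times\mathbb C$.

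If $|\zeta|\le1/10$, then $|E-1|<1$ for $|r\zeta|\le1/2$. The loop can thus be enlarged, which gives

$$m_h(\zeta,w)=1+\frac1{2\pi i}\oint_{|z|=1/2}\Big(1-\frac{S(\zeta)}{S(z)}\Big)^wA'(z)\,dz,\qquad\Big|\frac{S(\zeta)}{S(z)}\Big|\le4|\zeta|.\tag{8}$$

Write $A(T(s))=\sum_{j\ge1}\alpha_js^j/j$. Expanding (8) yields $m_h=1+\sum_{j\ge1}\binom wj(-s)^j\alpha_j$ with $s=S(\zeta)$. Consequently, if $A\circ T$ is the function $a$ of a probability measure on $[0,e]$, then $m_h(T(s),w)=m(s,w)$ for $0<s<1/e$. For every $h$, the series and analytic continuation give

$$m_h(\zeta,1)=1-A'(0)S(\zeta),\qquad Dm_h(\zeta,w)=w\big(m_h(\zeta,w)-m_h(\zeta,w-1)\big),\tag{9}$$

where now $D=\frac{\zeta}{1-\zeta}\,\partial/\partial\zeta$.

We say that the loop is *flattened* along a subinterval of $]0,1[$ when both its sides are laid on that subinterval. The contribution of this part to (7) is

$$-\frac{\sin\pi w}{\pi}\,\zeta\int\Big(\frac1q-1\Big)^wA'(r\zeta)\,dr,\qquad\Big(\frac1q-1\Big)^w=e^{w(-\ln r-(1-r)\zeta+\ln(1-q))},\tag{10}$$

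with the principal value of $\ln(1-q)$. Flattening is allowed up to $r=0$ if $\operatorname{Re}w<1$, and up to $r=1$ if $\operatorname{Re}w>-1$.

PROPOSITION 2. *Let $\|h\|\le1$, $\zeta\in\Pi$, $|\eta-1|\le1/2$ and $w=\eta/\zeta$.*

*(i) $m_h(\zeta,\eta/\zeta)$ is holomorphic in $(\zeta,\eta)$, also at $\zeta=0$, and differs from $e^{-\eta}$ by at most $C/(1+|\zeta|)$.*

*(ii) $|m_h(\zeta,w')|\le C$ if $|\zeta-1|\le1/10$ and $|w'-1|\le1$.*

*(iii) Assume that $|w-1|\le1/4$ if $|\zeta-1|\le1/10$, and that $\operatorname{Re}(1/w)\ge1/4$ if $\operatorname{Re}\zeta\ge1/2$. Then $|Dm_h(\zeta,w)|\le C$.*

*Proof.* For $|\zeta|\le1/10$, both (i) and (iii) follow from (8), since $wS(\zeta)/S(z)$ is bounded and holomorphic.

Let $1/10\le|\zeta|\le100$ and $|w'|\le16$. Then $m_h(\zeta,w')$ is bounded in each of the following cases:

(a) $\operatorname{Re}\zeta\le1/2$;

(b) $\operatorname{Re}w'\ge-1/4$;

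(c) $|\zeta-1|\ge1/10$ and $\operatorname{Re}w'\ge-1+c$.

In case (a), one fixed loop serves for all $\zeta$, by compactness. In the other two cases, keep a small fixed circle around $r=0$ and flatten the rest. The integrand of (10) is then at most $C|1-q|^{\operatorname{Re}w'}$. In case (b) we conclude by (6). In case (c), $|E|\ge c$ and so $|1-q|\ge c(1-r)$.

If $\operatorname{Re}\zeta\ge1/2$, then $\operatorname{Re}w\ge\frac1{2|\zeta|^2}-\frac1{2|\zeta|}\ge-\frac18$. Thus (a) and (b) give (i) and (ii) in this range. Under the assumptions of (iii), $w'=w-1$ also falls under one of the three cases, because $\operatorname{Re}w=|w|^2\operatorname{Re}(1/w)$. So (iii) follows from (9).

Finally let $|\zeta|\ge100$, so that $|w|\asymp1/|\zeta|$ and $|w|\le1/16$. Flatten the whole loop and write $(1/q-1)^w=e^{-\eta(1-r)}(1+\rho(r))$. By (6),

$$|\rho|\le|w|\Lambda e^{\Lambda/16},\qquad\Lambda=C+|\ln r|+2|\ln(1-r)|,$$

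so $\int_0^1|\rho|\,dr\le C|w|$. Integrating the term in $h'$ by parts gives

$$\zeta\int_0^1e^{-\eta(1-r)}A'(r\zeta)\,dr=\frac{1-e^{-\eta}}{w}+O(1).$$

Hence $m_h=e^{-\eta}+O(|w|)$, which is (i).

For (iii) it suffices, by (9), to show that $|m_h(\zeta,w-1)|\le C|\zeta|$. Flatten the loop along $0<r\le1-1/(4|\zeta|)$. There $|1-q|\ge c|\zeta|^{-2}$ and $|q|\le er$, so $q(1/q-1)^w$ is bounded. By (6), $|(1/q-1)^{w-1}|\le C(1-r)^{-2}$, and this part contributes $O(|\zeta|)$.

The remaining part lies in the disc $|x|\le1/4$, where $x=(r-1)\zeta$. In this disc $-E/\zeta=(e^x-1)/x-1/\zeta$ is within $1/2$ of 1. Hence $|1-1/q|\asymp|x|$, and $\operatorname{Im}\ln E$ is bounded, as it is at $r=1$. If $\operatorname{Re}\zeta\le1/2$, close the loop with the circle $|x|=1/4$, which contributes $O(1)$. Otherwise $\operatorname{Re}w\ge|w|^2/4>0$, and we flatten up to $r=1$. This contributes at most

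$$C|w|\int_0^{1/4}t^{\operatorname{Re}w-1}dt\le\frac{C|w|}{\operatorname{Re}w}\le C|\zeta|.\qquad\square$$

## 4. Flat Profiles

In Subsection 4.1 we show that the profile can be prescribed, up to an additive constant, when $\varepsilon$ is small. The consequences for estimation are drawn in Subsection 4.2.

### 4.1. Prescribing the Profile

Let $d=d(\zeta)=\min(1,|\zeta-1|)$. For $Q$ holomorphic on $\Pi$ put

$$\|Q\|_*=\sup_\Pi\max\big(|Q|/d^2,\ |Q'|/d\big).$$

If this norm is finite we set $Q(1)=0$. A function is called real if it is real on the real axis.

THEOREM 1. *There is an absolute constant $\delta\in\,]0,1]$ with the following property. Let $0\le\varepsilon\le\delta$. To each real $Q$ with $\|Q\|_*\le\delta$ there correspond a probability measure $\mu_Q$ on $[0,e]$ and a number $c_Q$, continuous in $Q$, such that:*

*(i) $\ell_{\mu_Q}(S(\zeta))=c_Q+Q(\zeta)$ for $0<\zeta\le1$;*

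*(ii) for $0<\zeta<1$, the optimal shape satisfies $1<w\le1+C(1-\zeta)/\zeta$;*

*(iii) the density $f_Q=d\mu_Q/d\mu_L$ is continuous on $]0,e[$, with $|f_Q-1|\le C(\varepsilon+\|Q\|_*)\le1/2$ and $|f_{Q_1}-f_{Q_2}|\le C\|Q_1-Q_2\|_*$.*

*Proof.* We assume throughout that $\theta=\varepsilon+\|Q\|_*$ is small. Until Step 4, $Q$ need not be real. For $\|h\|\le1$ put

$$k=\ln(1+\varepsilon m_h),\qquad\kappa=\ln\big(1+\varepsilon(1-A'(0)/e)\big).$$

*Step 1. Solving for the shape.* For $|\sigma|\le d/4$ set $\tau=\zeta(1+\sigma)$, $w=1/\tau$ and $\eta=1/(1+\sigma)$. Then $|\eta-1|\le1/3$. Consider the equation

$$\zeta\sigma-\ln(1+\sigma)+P=0,\qquad P=\kappa-k+(w-1)k_w-Q.\tag{11}$$

Viewing $k$ as a function of $(\zeta,\eta)$, we have $k_w=\zeta k_\eta$. Proposition 2(i) and Cauchy's estimate give $k=O(\varepsilon)$ and

$$k_\eta=-\frac{\varepsilon}{e^\eta+\varepsilon}+O\Big(\frac{\varepsilon}{1+|\zeta|}\Big).\tag{12}$$

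So $P$ is holomorphic in $(\zeta,\sigma)$, and $P=O(\theta(1+|\zeta|))$. For $|\zeta-1|\le1/10$ write

$$P=\big[\kappa-k(\zeta,1)\big]+\big[k(\zeta,1)-k(\zeta,w)+(w-1)k_w(\zeta,w)\big]-Q.$$

The first bracket is $O(\varepsilon d^2)$ by (9), since $S'(1)=0$. So is the second, by Taylor's formula and Proposition 2(ii), since $|w-1|\le2d$. Thus $|P|\le C\theta d|\zeta-1|$ on all of $\Pi$.

Also $|\sigma-\ln(1+\sigma)|\le|\sigma|^2\le|\sigma||\zeta-1|/4$. Compare (11) with $(\zeta-1)\sigma$ on the circle $|\sigma|=d/4$. By Rouché's theorem, (11) has exactly one root $\sigma(\zeta)$ in the disc. This root is simple, hence holomorphic in $\zeta$, and (11) gives $|\sigma|\le C\theta d$. As $|\zeta|d\le2|1-\zeta|$, it follows that

$$1-\tau=(1-\zeta)(1+O(\theta)).\tag{13}$$

*Step 2. Updating $A$.* With this root, define $\tilde A=\tau-k_w=\zeta(1+\sigma-k_\eta)$. Read $\ln(wS(\zeta))$ as $-\zeta-\ln(1+\sigma)$. The definition of $\tilde A$ and (11) become

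$$\frac1w-k_w-\tilde A=0,\qquad\ln(wS(\zeta))-k-(w-1)\tilde A=-1-\kappa+Q.\tag{14}$$

Moreover $\tilde A(0)=0$ and, again by (11),

$$\tilde A-\zeta=\ln(1+\sigma)-\kappa+k-\eta k_\eta+Q=O(\theta).\tag{15}$$

To bound $\tilde A'$ we check the assumptions of Proposition 2(iii). The first follows from (13). For the second, let $g(\sigma)=\sigma+\varepsilon/(e^{1/(1+\sigma)}+\varepsilon)$. Dividing (15) by $\zeta$ and using (12) gives $g(\sigma(\zeta))=O(\theta/|\zeta|)$. On $|\sigma|\le1/4$ we have $|g'-1|\le1/2$, and $g$ has a *real* zero $\sigma_\infty=O(\varepsilon)$. Therefore

$$\tau=(1+\sigma_\infty)\zeta+O(\theta),$$

and $\operatorname{Re}\tau\ge1/4$ whenever $\operatorname{Re}\zeta\ge1/2$. We conclude that $Dk=O(\varepsilon)$.

Now differentiate the second equation of (14). The terms containing the derivative of $w$ cancel by the first equation, leaving $(w-1)D\tilde A=1-Dk-DQ$. Since $|DQ|\le2\|Q\|_*$, we obtain from (13)

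$$\tilde A'=(1+\sigma)\frac{1-\zeta}{1-\tau}\,(1-Dk-DQ)=1+O(\theta).$$

Thus $\Phi(h,Q)=\tilde A-\zeta$ belongs to $\mathcal H$ and has norm at most $C\theta$.

*Step 3. The fixed point.* Choose $\delta$ so that $\|\Phi(h,Q)\|\le1/8$ for $\|h\|\le1$, $\varepsilon\le\delta$ and $\|Q\|_*\le2\delta$. When $(h,Q)$ moves along a complex line, the root $\sigma$, and hence $\Phi$, is jointly holomorphic in $\zeta$ and the parameter of the line. Apply Cauchy's estimate in this parameter to $\Phi$ and to its $\zeta$-derivative. For $\|h\|\le1/2$ and $\|Q\|_*\le\delta$, it shows that $\Phi$ is $1/4$-Lipschitz in $h$ and $C$-Lipschitz in $Q$.

So $\Phi(\cdot,Q)$ has a fixed point $h_Q$, with $\|h_Q\|\le C\theta$, and $h_Q$ is Lipschitz in $Q$. If $Q$ is real, uniqueness of the root $\sigma$ shows that $\Phi(\cdot,Q)$ preserves real functions. Then $h_Q$ is real.

*Step 4. The measure.* Let $h\in\mathcal H$ be real and put $G(\varphi)=\operatorname{Im}A(\zeta(\varphi))$. Then

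$$G'(\varphi)=1+\operatorname{Re}h'(\zeta(\varphi))+(\varphi\cot\varphi)'\operatorname{Im}h'(\zeta(\varphi)).$$

The vertical segment from $\zeta(\varphi)$ to the real axis is at distance $t=1-\varphi\cot\varphi$ from the boundary of $\Pi$. Cauchy's estimates along it give

$$|\operatorname{Im}h(\zeta(\varphi))|\le\pi\|h\|/t,\qquad|\operatorname{Im}h'(\zeta(\varphi))|\le2\pi\|h\|/t^2.$$

The factor $(\varphi\cot\varphi)'$ is bounded for $\varphi\le\pi/2$ and is $O(t^2)$ for $\varphi\ge\pi/2$. Hence $|G'-1|\le C\|h\|$, while $G(0^+)=0$ and $G(\pi^-)=\pi$.

Take $h=h_Q$ and define $f_Q(y(\varphi))=G'(\varphi)$. After reducing $\delta$, this is a probability density with respect to $\mu_L$. It satisfies (iii), since $G'-1$ is linear in $h$.

Open Cauchy's integral for the $j$th Taylor coefficient of $A\circ T$, $j\ge1$, onto the cut and integrate by parts. The coefficient equals

$$\frac1\pi\int_{1/e}^{\infty}\operatorname{Im}A(T(s+i0))\,\frac{ds}{s^{j+1}}=\frac1{\pi j}\int_0^\pi y(\varphi)^jG'(\varphi)\,d\varphi=\frac1j\int y^j\,d\mu_Q.$$

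So the functions $a$ and $m$ of $\mu_Q$ are $A\circ T$ and $m_h(T(\cdot),\cdot)$.

For $0<\zeta<1$, (13) shows that $w=1/\tau$ satisfies the bounds in (ii). Since $\tilde A=A$, the first equation of (14) says that $w$ maximizes (3). The second gives (i) with $c_Q=-1-\kappa$. The case $\zeta=1$ follows by continuity. □

From now on $p_0=\delta/(1+\delta)$, so that $p\le p_0$ means $\varepsilon\le\delta$.

### 4.2. Behavior of the Estimators

Taking $Q=0$ answers our question. The other choices of $Q$ then describe what happens to the estimators.

THEOREM 2. *Let $0<p\le p_0$ and $0<x_*<X_0$. There is a lifetime distribution with lower endpoint $x_*$, with $\Pr(X\le X_0)=p$, and with a positive continuous density on $]x_*,X_0[$, which has the following properties under censoring at $X_0$.*

*(i) The maximum of the expected log-likelihood over $v>0$ and $w\ge1$ is the same for all $u\in[0,x_*]$.*

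*(ii) Take an infinite sequence of independent lifetimes with this distribution. Let $\hat u_N$ be the location of any global maximizer of (1) for the first $N$ units. With probability one, every point of $[0,x_*]$ is a limit point of $(\hat u_N)$.*

*Proof.* Change the unit of time so that $X_0-x_*=e$. Given $X\le X_0$, let $X_0-X$ have the law $\mu_0$ of Theorem 1. The distribution beyond $X_0$ is arbitrary. This proves (i).

For (ii), fix an open interval $J\subset\,]0,x_*[$. Let $\mathcal E_N$ be the event that $1\le R<N$ and all maximizing locations lie in $J$. Let $\zeta_1=T(1/(X_0-u_1))$ for some $u_1\in J$, and put

$$Q_1(\zeta)=\Big(1-\Big(\frac{\zeta-\zeta_1}{2-\zeta_1-\zeta}\Big)^2\Big)^2.$$

Then $\|Q_1\|_*<\infty$ and $Q_1(\zeta_1)=1$. For some $\gamma>0$, we have $Q_1\le1-\gamma$ at all points of $[0,1]$ which do not correspond to $J$.

Fix $t>0$ and, for large $N$, draw the $N$ units with the same $p$ but with $\mu=\mu_{tQ_1/\sqrt N}$. Call this the perturbed law. Denote empirical quantities by a hat, and let

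$$Z=\int_0^e\frac{|\hat\mu(]y,e])-\mu(]y,e])|}{e-y}\,dy.$$

By (5) and Theorem 1(iii), $\mu(]y,e])\asymp\sqrt{e-y}$. Hence the conditional expectation of $Z$ given $R$ is at most $C/\sqrt R$. For large $N$, with probability at least $1/2$,

$$Z+|\hat\varepsilon-\varepsilon|+(e-\max_jy_j)\le C_1/\sqrt N,$$

where $C_1$ depends on $p$ only.

Integration by parts gives $|\hat a-a|\le Z$ and $|\hat m-m|\le wZ$ for $s\le1/e$ and $w\ge1$. On the above event the optimal shapes are bounded for $s\ge1/X_0$, by Proposition 1(i). So on $[1/X_0,1/e]$ the empirical profile is within $C_2/\sqrt N$ of a constant plus $tQ_1(T(s))/\sqrt N$. By (4), beyond $1/e$ it exceeds its value at $1/e$ by at most $C_2/\sqrt N$. Here $C_2$ depends on $p$ and $X_0$ but not on $t$. Fix $t>3C_2/\gamma$. Then $\mathcal E_N$ has probability at least $1/2$ under the perturbed law.

Under the unperturbed law, the likelihood ratio of the two samples has second moment at most $(1+Ct^2\|Q_1\|_*^2/N)^N$, by Theorem 1(iii). This is bounded in $N$. The Cauchy–Schwarz inequality therefore gives $\liminf\Pr(\mathcal E_N)>0$ under the unperturbed law.

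The event that infinitely many $\mathcal E_N$ occur thus has positive probability. It is invariant under finite permutations of the units, so it has probability one by the Hewitt–Savage zero-one law [7]. It remains to let $J$ range over the intervals with rational endpoints. □

## 5. Number of Optimal Solutions

The profile of a finite sample is never constant, since it increases near $\min_jx_j$. We now determine, up to a constant factor, how many times it can attain its maximum under heavy censoring.

### 5.1. Samples with Many Global Maximizers

THEOREM 3. *There is an absolute constant $c>0$ such that, whenever $1\le R\le p_0N$, some sample of $N$ units with $R$ distinct failure times has at least $\lfloor cR\rfloor$ global maximizers of (1) with $0<u<\min_jx_j$ and $w>1$.*

*Proof.* Take $X_0=4$, so that $s\ge1/4$, and $\varepsilon=R/(N-R)$. We construct $K\ge1$ maximizers, assuming that $R/K$ exceeds a large absolute constant.

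*Step 1. A family of profiles.* For $i=1,\dots,K$ let $\zeta_i=\frac12+\frac i{4K}$ and $I_i=[\zeta_i-\frac1{10K},\zeta_i+\frac1{10K}]$. These intervals are disjoint and lie in $]1/2,7/8[$. Let $\beta_*=1/(200K^2)$. For $\beta\in[-\beta_*,\beta_*]^K$ put

$$b_i(\zeta)=\frac{(\zeta-\zeta_i)^2-\beta_i}{(2-\zeta_i-\zeta)^2},\qquad B(\zeta)=\prod_{i=1}^K\frac{b_i(\zeta)}{b_i(1)},\qquad Q_\beta=\frac{\lambda}{K^2}(1-B)^2.$$

We have $|b_i(1)-1|\le16\beta_*$, and $|b_i|\le1+16\beta_*$ on $[0,1]$. Hence $|B|\le3/2$ there. For $\operatorname{Re}\zeta\le1+1/(8K)$ we have $|b_i|\le1+C/K$, so $|B|\le C$. On $\Pi$ it follows that $|B'|\le CK$ and $|1-B|\le CKd$. Thus $\|Q_\beta\|_*\le\delta$ for a suitable absolute $\lambda>0$, and $Q_\beta$ is continuous in $\beta$ for this norm.

Theorem 1 gives measures $\mu_\beta$ and numbers $c_\beta$, continuous in $\beta$, whose profiles are

$$\ell_\beta(S(\zeta))=c_\beta-\lambda K^{-2}B(2-B).\tag{16}$$

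We claim that

$$|B(\zeta)|\ge ce^{-CK(1-\zeta)}\tag{17}$$

in each of the following cases, with the sign indicated:

(a) $\zeta\in[1/4,1]$ lies in no $I_i$, and then $B>0$;

(b) $\zeta\in I_i$ and $\beta_i=-\beta_*$, and then $B>0$;

(c) $\zeta=\zeta_i$ and $\beta_i=\beta_*$, and then $B<0$.

On $[7/8,1]$ this follows from $|b_j'/b_j|\le C$. On $[1/4,7/8]$ we have $b_j\ge(\zeta-\zeta_j)^2/8$ whenever $\zeta\notin I_j$. The $l$th nearest of these nodes $\zeta_j$ is at distance at least $l/(20K)$, so the product of these factors is at least $C^{-K}$. In cases (b) and (c) the remaining factor has the stated sign and modulus at least $\beta_*/4$. This proves the claim.

*Step 2. Choice of the sample.* Write $y=e\cos^2(\vartheta/2)$ with $0\le\vartheta\le\pi$. From (5), $|y'(\varphi)|\le C\sqrt{y(e-y)}$. Indeed $e-y\asymp\varphi^2$ near 0, while $y$ and $y'$ are exponentially small in $1/(\pi-\varphi)$ near $\pi$, with $y'/y=O((\pi-\varphi)^{-2})$. So in the variable $\vartheta$ every $\mu_\beta$ has density at least $2c_0$, for an absolute $c_0\in\,]0,1[$.

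Let $n=MK$, where the absolute integer $M\ge32$ is chosen in Step 4, and assume $R\ge3n/c_0$. Let $\mathcal X$ be the compact convex set of polynomials $\chi=\sum_{j=1}^{2n}\chi_j\cos j\vartheta$ with $\sup|\chi|\le c_0$.

For $\chi\in\mathcal X$, the probability measure $\nu=\mu_\beta+\chi\,d\vartheta$ has density at least $c_0$. Let $\hat\mu$ be the uniform distribution on its quantiles of orders $(j-\frac12)/R$, $j=1,\dots,R$, and let $\hat\ell$ be the profile of $\hat\mu$. The quantiles are distinct and continuous in $(\beta,\chi)$. The function $G(\vartheta)=(\hat\mu-\nu)([0,\vartheta])$ satisfies $|G|\le1/(2R)$. Extend it to an odd $2\pi$-periodic function.

Let $V_n$ be the de la Vallée-Poussin operator [15]. It has norm at most 3 on bounded functions, preserves the Fourier coefficients of order at most $n$, and produces trigonometric polynomials of degree less than $2n$. By Bernstein's inequality, $|(V_nG)'|\le3n/R\le c_0$.

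Put $M_i=\max_{\zeta\in I_i}\hat\ell(S(\zeta))-c_\beta$. Consider the map which replaces $\chi$ by $-(V_nG)'$, and each $\beta_i$ by the point of $[-\beta_*,\beta_*]$ nearest to $\beta_i-M_i$. It is a continuous self-map of $[-\beta_*,\beta_*]^K\times\mathcal X$, so it has a fixed point by Brouwer's theorem. Our failure times are $x_j=4-y_j$, where the $y_j$ are the atoms of the corresponding $\hat\mu$.

At the fixed point, $\Gamma(\vartheta)=(\hat\mu-\mu_\beta)([0,\vartheta])$ equals $G-V_nG$. Hence $|\Gamma|\le2/R$, and the sine coefficients $\gamma_j$ of $\Gamma$ vanish for $j\le n$. Integration by parts gives $\int\cos j\vartheta\,d(\hat\mu-\mu_\beta)=\pi j\gamma_j/2$.

*Step 3. The discretization error.* For $s=S(\zeta)\in[1/4,1/e]$ write $es=4\rho/(1+\rho)^2$ with $0<\rho\le1$. Then

$$1-sy=\frac{|1-\rho e^{i\vartheta}|^2}{(1+\rho)^2},\qquad1-\rho\asymp\sqrt{1-es}\asymp1-\zeta.$$

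Let $s_n$ correspond to $\rho=1-1/n$, and suppose $s\le s_n$. Let $a$ and $m$ refer to $\mu_\beta$.

Expanding the logarithm gives $\hat a-a=\pi F(\rho)$, where $F(z)=\sum_{j>n}\gamma_jz^j$. In the unit disc $\operatorname{Im}F$ is the Poisson integral of $\Gamma$, so it is at most $2/R$. Schwarz's lemma, applied to $F/(4i/R-F)$, gives $|F(\rho)|\le\frac4R\rho^n/(1-\rho^n)$. Thus $|\hat a-a|\le C\rho^n/n$.

The two measures have the same mean, which is at least $1/2$. By Proposition 1(i), only shapes $1\le w\le16$ matter. Let $e_j$ be the $j$th Fourier coefficient of $|1-\rho e^{i\vartheta}|^{2w}$. For $j>n$, collapsing the unit circle onto $[0,\rho]$ gives

$$e_j=-\frac{\sin\pi w}{\pi}\int_0^\rho x^{j-1}(\rho/x-1)^w(1-\rho x)^w\,dx.$$

Since $(1-\rho x)^w\le2(1-x)$ for $0\le x\le\rho$,

$$|\hat m-m|\le4\sum_{j>n}|e_j|\le C\rho^n\int_0^1t^{n-w}(1-t)^w\,dt\le C\rho^n/n^2.$$

Let $w_\beta$ be the optimal shape for $\mu_\beta$. By Proposition 1(i), $\ell_\beta(s,w)\le\ell_\beta(s)-c(w-w_\beta)^2$ for $1\le w\le16$. Therefore

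$$|\hat\ell(s)-\ell_\beta(s)|\le(w_\beta-1)|\hat a-a|+C|\hat a-a|^2+\max_{1\le w\le16}|\hat m-m|.$$

Theorem 1(ii) gives $w_\beta-1\le C(1-\rho)$, and we obtain

$$|\hat\ell(s)-\ell_\beta(s)|\le Cn^{-2}e^{-cn(1-\zeta)}\qquad(1/4\le s\le s_n).\tag{18}$$

*Step 4. Conclusion.* None of the constants above depends on $M$. Take $M$ so large that $s_n>S(7/8)$, and that the error (18) is smaller than $|\ell_\beta-c_\beta|$ wherever (17) holds.

If $\beta_i=\beta_*$, case (c) gives $M_i>0$. If $\beta_i=-\beta_*$, case (b) gives $M_i<0$. Both are incompatible with a fixed point. Hence $|\beta_i|<\beta_*$ and $M_i=0$ for every $i$. By case (a), $\hat\ell<c_\beta$ at all points of $[1/4,s_n]$ outside the sets $S(I_i)$.

It remains to treat $s>s_n$. The first quantile is at most $1/(2c_0R)$, so $1/\max_jy_j-s_n\le C/n^2$. At $s_n$ we have $1-\zeta\le C/n$. By (4) and (16)–(18),

$$\hat\ell(s)\le c_\beta-cK^{-2}+Cn^{-2}<c_\beta\qquad(s_n\le s\le1/\max_jy_j)$$

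if $M$ is large enough. So the global maximum is $c_\beta$, and it is attained in each of the $K$ sets $S(I_i)$. These maximizers have $0<u<\min_jx_j$. They have $w>1$, because (3) is strictly increasing in $s$ when $w=1$. We may take $K=\lfloor c_0R/(3M)\rfloor$; if this is zero there is nothing to prove. □

### 5.2. An Upper Bound

The next result does not require heavy censoring.

THEOREM 4. *For each $p_1<1$ there is a constant $C(p_1)$ such that, for every sample with $R\le p_1N$, the function (1) has at most $C(p_1)R$ stationary points with $u<\min_jx_j$, $v>0$ and $w>0$.*

*Proof.* In this proof constants may depend on $p_1$. Rescale so that $\max_jy_j=1$, and write $\langle\cdot\rangle$ for the average over $j=1,\dots,R$. The stationary points correspond to the zeros in $]0,1[$ of $\Psi(s)=(D\ell_\mu)(s,w(s))$. We extend $\Psi$ to a complex domain which does not depend on the sample, and apply Jensen's inequality.

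*Step 1. Analytic continuation.* With $z_j=-\ln(1-sy_j)$, the number $\tau=1/w(s)$ is the root $\tau(z)$ of

$$F(\tau,z)=\tau-\langle z\rangle+\frac{\varepsilon\langle ze^{-z/\tau}\rangle}{1+\varepsilon\langle e^{-z/\tau}\rangle}=0.$$

For real $z\ge0$, $z\ne0$, Proposition 1(i) gives $\tau(z)\asymp\langle z\rangle$ and $F_\tau\ge1$. The function $\tau(z)$ is homogeneous of degree one.

Keep $z_j=0$ when $y_j=0$, and let the other coordinates vary in the convex cone $|\arg z_j|<\alpha$. Put $z^0=(|z_j|)$, $\tau^0=\tau(z^0)$ and $\tau=\tau^0(1+\sigma)$. The functions $x^le^{-x}$, $0\le l\le3$, are bounded for $|\arg x|\le\pi/4$. So for small $|\sigma|$ and $\alpha$, uniformly in the sample, the denominator in $F$ has modulus at least $1/2$, and

$$F/\tau^0=\sigma F_\tau(\tau^0,z^0)+O(|\sigma|^2+\alpha),\qquad\tfrac12\le|F_\tau|\le C,\qquad|F_{z_j}|\le C/R.$$

Fix a small radius for $\sigma$, and then a small $\alpha$. By Rouché's theorem, $\tau(z)$ extends holomorphically to the cone, with

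$$|\tau|\asymp\langle|z|\rangle,\qquad\operatorname{Re}(z_j/\tau)\ge0,\qquad|\tau(z)-\tau(z')|\le C\langle|z-z'|\rangle.\tag{19}$$

Let $\Lambda(x)=-\ln(1-x)/x$. Let $U$ be the set of points outside $[1,+\infty[$ whose distance to $[0,1]$ is less than a small constant. This set is star-shaped about 0. We may assume that on $U$ we have $|\Lambda|\ge1/2$ and $|\arg\Lambda|<\alpha/2$, since near 1 the real part of $-\ln(1-x)$ is large and its imaginary part is bounded. We may also assume that $|\arg s|<\alpha/2$ when $s\in U$ and $\operatorname{Re}s\ge1/2$.

The formula $g(s)=1/\tau\big((y_j\Lambda(sy_j))_j\big)$ continues $sw(s)$ to $U$. Write $w=g/s$ and $\tau(s)=s/g$. Then

$$\Psi=1+\frac{\varepsilon g\,\langle ye^{-wz}/(1-sy)\rangle}{1+\varepsilon\langle e^{-wz}\rangle}-(g-s)a'(s)$$

is holomorphic on $U$. If $|w-1|\ge1$, then $|g|\le2|g-s|$, and $|e^{-wz_j}|\le1$ by (19). If $|w-1|<1$, then $|g|\le2|s|$ and

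$$|(1-sy)^{w-1}|\le e^\pi|1-sy|^{\operatorname{Re}w-1}\le C\big(1+|w-1|/|1-sy|\big),$$

because $x^t\le1+tx$ for $x\ge0$ and $0\le t\le1$. In both cases

$$|\Psi(s)|\le C\Big(1+|g-s|\,\Big\langle\frac y{|1-sy|}\Big\rangle\Big).\tag{20}$$

*Step 2. Comparison with a real point.* For real $s$, the function $\gamma(s)=(1-s)a'(s)$ is non-increasing, with values in $[1/R,1]$. Let $s_0=1-\omega_0^2$ with $0<\omega_0\le1/2$, and put $\tau_0=\tau(s_0)$ and $\gamma_0=\gamma(s_0)$. Let $s=1-\omega^2\in U$ with $\operatorname{Re}\omega\ge\omega_0/2$. Set

$$H=2|\omega|/\omega_0\ge1,\qquad\xi_j=(s-s_0)y_j/(1-s_0y_j).$$

The distance from $s$ to $[1,+\infty[$ is at least $|\omega|\operatorname{Re}\omega$, and $|s-s_0|\le5|\omega|^2$. Hence

$$|\xi_j|\le CH^2,\qquad\langle|\xi|\rangle\le CH^2\gamma_0,\qquad\frac1{|1-\xi_j|}=\frac{1-s_0y_j}{|1-sy_j|}\le CH.$$

We deduce three bounds. First, the average in (20) is at most $CHa'(s_0)$.

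Second, $|\tau(s)-\tau_0|\le CH^3\gamma_0$. If $\operatorname{Re}s\ge1/2$, this follows from (19), because $|z_j(s)-z_j(s_0)|=|\ln(1-\xi_j)|\le CH|\xi_j|$. If $\operatorname{Re}s<1/2$, then $|\omega|^2\ge1/2$, and both $|\tau(s)|$ and $\tau_0$ are at most $Ca'(s_0)\le CH^2\gamma_0$.

Third, $|g(s)|\le CH^2/\tau_0$. By (19) it suffices to check that $z_j(s_0)\le CH^2y_j|\Lambda(sy_j)|$. For $y_j\le1/2$ use $z_j(s_0)\le2y_j$. For $y_j>1/2$ use $z_j(s_0)=\operatorname{Re}z_j(s)+\ln|1-\xi_j|$.

Since $g-s=g\,(1-\tau(s))$, inequality (20) now gives

$$|\Psi(s)|\le CH^6\Big(1+\frac{(|1-\tau_0|+\gamma_0)\,a'(s_0)}{\tau_0}\Big).\tag{21}$$

*Step 3. Choice of the real point.* Let $0<x\le c_2/R^2$, with $c_2$ small. We claim that $[1-2x,1-x]$ contains a point $s_0$ with $|1-\tau_0|\ge c_1\gamma_0$, where $c_1\in\,]0,1]$ does not depend on $c_2$. Any point with $\tau\ge2$ will do, so suppose that $\tau<2$ on the whole interval. We have

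$$\frac{d\tau}{ds}=\frac{\langle-RF_{z_j}\,y_je^{z_j}\rangle}{F_\tau},\qquad a'=\langle y_je^{z_j}\rangle,\qquad-RF_{z_j}=1+O\big((1+z_j/\tau)e^{-z_j/\tau}\big).$$

The last quantity is at least $1/2$ when $z_j$ exceeds a suitable constant. The other indices contribute $O(1)$ to both averages. As $a'\ge1/(2Rx)\ge1/(2c_2)$, it follows that $d\tau/ds\ge ca'$. So $\tau$ varies by at least $c\gamma(1-2x)$ over the interval, and one of the endpoints proves the claim.

At this point $s_0$,

$$\psi_0=\frac{|1-\tau_0|\,a'(s_0)}{\tau_0}\ge\frac{c_1\gamma_0^2}{4x}\ge\frac{c_1}{4c_2}.$$

Proposition 1(ii) gives $|\Psi(s_0)|\ge s_0\psi_0-1-\varepsilon$, whether $w(s_0)\ge1$ or not. For small $c_2$ this is at least $(1+\psi_0)/2$. Then (21) becomes $|\Psi(s)|\le CH^6|\Psi(s_0)|$.

*Step 4. Counting the zeros.* Let $V$ be the interior of an ellipse with major axis $[0,1+c_3]$ and minor semi-axis $c_3$. If $c_3$ and $c_2$ are small, then $1-\omega^2\in U$ for all $\omega\in V+\omega_0/2$. On this domain the function $(\omega_0/\omega)^6\Psi(1-\omega^2)$ is bounded by $C$ times its modulus at $\omega_0$. By Jensen's inequality, the sum over its zeros of the Green function with pole $\omega_0$ is at most $C$.

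Let $\Phi$ map $V$ conformally onto the unit disc, and be real and increasing on the major axis. It extends conformally across the ellipse, so $1+\Phi(t)\asymp t$ and $1-\Phi(t)\ge c$ for $0<t\le1$. For $t_0,t\in\,]0,1]$, the Green function of $V$ is therefore at least

$$\frac{(1-\Phi(t_0)^2)(1-\Phi(t)^2)}{2(1-\Phi(t_0)\Phi(t))^2}\ge\frac{c\,t_0t}{(t_0+t)^2}.$$

Taking $t_0=\omega_0/2$ and $t=\omega-\omega_0/2$, we get

$$\sum_{\omega\in[\omega_0,1],\ \Psi(1-\omega^2)=0}\frac{\omega_0}{\omega}\le C.\tag{22}$$

Apply (22) with $x=x_i=2^{-i}c_2/R^2$. For $i=0$ it shows that at most $CR$ zeros have $1-s\ge2x_0$. For $i\ge1$ it shows that at most $C$ zeros have $2x_i\le1-s\le4x_i$. Finally, every zero has $w(s)>1$ by Proposition 1(ii). Proposition 1(i) then gives

$$\frac1R\ln\frac1{1-s}\le a(s)<1+\varepsilon.$$

So only $O(R)$ values of $i$ are needed. □

The maximizers of Theorem 3 are stationary points. Conversely, a local maximizer which is not stationary has $u=0$ or $u=\min_jx_j$, and there is at most one of each kind. Hence, for $R\le p_0N$, the largest possible numbers of global maximizers and of local maximizers both have exact order $R$. For the samples of Theorem 3 with $R$ large, the maximizing locations span a fixed fraction of the admissible interval. The guarantee of [6] on the optimal value is not affected, but no stopping rule can enclose all optimal locations in one short interval.

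To sum up, under heavy type I censoring the data may fail to single out a Weibull location, however large the sample, when the lifetimes are not Weibull. Our construction is perturbative, and we have not evaluated $p_0$. We do not know whether a constant profile exists for every failure probability $p<1$, or without censoring.
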